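# STIR: A Tight Limit on Activation Reuse in Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion language model (dLLM) with bidirectional attention recomputes $n$ key–value (KV) entries at each of up to $n$ decoding steps. Reuse methods such as DARE skip much of this work, on the premise that most entries barely move. One might hope that a better reuse rule, or a model trained for stability, could bring the count close to the $n$ entries of autoregressive decoding. We prove that this is impossible in general, and we determine the worst-case cost up to polylogarithmic factors.

For every block size $B$ we give an explicit binary language, STIR, that a five-layer transformer generates. Consider any constant-depth softmax transformer with polylogarithmic width and weights that predicts STIR noticeably better than a constant guess. Keeping its cache accurate takes $\widetilde\Omega(n^2/B)$ rewrites. The same bound holds for stale caches governed by fixed schedules or by either of DARE's rules, provided their success does not hinge on near-ties at the threshold. The bound is unconditional, permits arbitrary retraining, and charges nothing for queries, attention or feed-forward layers. Conversely, $\widetilde O(n^2/B)$ rewrites suffice for every such transformer when each block is unmasked in random order.

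## 1 Introduction

An autoregressive transformer writes each KV entry once. In a dLLM such as LLaDA (Nie et al., 2025), every revealed token can alter every entry, so plain decoding writes up to $n^2$ entries per layer. These models are commonly decoded from left to right in blocks of $B$ tokens. Fast-dLLM (Wu et al., 2025) refreshes the whole cache once per block, which still costs $n^2/B$ writes.

Frumkin et al. (2026) report that most activations change little between steps. They attribute this *token-wise temporal stability* to the structure of dLLMs. Their method, DARE, refreshes a token's KV entry or attention output only when its query has drifted. For a one-layer model, they bound the resulting error in terms of the threshold and the staleness of the cache. That analysis does not say how many refreshes are needed, and it treats the model as given. We therefore ask: *if the model may be retrained to be as stable as possible, how much recomputation remains unavoidable?*

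We answer with a language whose text holds four tables, followed by short questions about them. Each question changes how the table entries must be paired. We show that a model can answer only by rewriting a nearly linear number of cache entries for each question.

Our contributions are as follows.

- We prove that **no small constant-depth transformer for this language is temporally stable**. Up to polylogarithmic factors and lower-order terms, its advantage over guessing is at most the fraction of its cache that moves per question (Theorem 1).
- We prove the same trade-off for **KV reuse and output reuse** under local rules, even when the model is designed to work with stale values (Theorem 2).
- We show that the resulting $\widetilde\Omega(n^2/B)$ bound is **tight at every block size** (Theorems 1 and 3).

## 2 Related Work

**Caching for dLLMs.** Fast-dLLM and dKV-Cache (Ma et al., 2025) refresh according to decoding progress, while DARE refreshes according to drift. Block diffusion (Arriola et al., 2025) changes the architecture so that finished blocks never need a refresh. Oba et al. (2026) and He et al. (2026), like Frumkin et al., bound the error of a given reuse method under regularity assumptions. *We bound the number of refreshes from below, over all models in a class.*

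**Lower bounds for transformers.** The closest result is that of Chen, Peng and Wu (2024). They give a task on which an $L$-layer causal transformer needs size $n^{2^{-4L}}$, while a small bidirectional one needs only $O(\log L)$ layers. Their theorem allows arbitrary weights at finite precision, which ours does not. It concerns caches that are never rewritten. *We allow bidirectional attention and up to $n/\mathrm{polylog}\,n$ rewrites per question, and one five-layer model separates from all constant depths.* Ewer et al. (2024) separate encoders from decoders under a hardness conjecture. Saha et al. (2026) bound the cost of evaluating a single forward pass. We know of no earlier unconditional, nearly quadratic lower bound on cache rewrites that survives retraining.

**Our approach.** Hard attention is computable by constant-depth circuits (Hao et al., 2022), and such circuits have low sensitivity (Linial et al., 1993). We pass from softmax to hard attention by the standard Gumbel-max trick. Planting a witness and tracking which of its parts each gate notices is due to Rossman (2008). Circuit lower bounds for $k$-XOR appear in Lin (2026) and arXiv:2612.39335. A bound on circuit size would not suffice here, because our questions have circuits of size $\widetilde O(n^2)$ and every step receives $n^2$ attention scores for free. We instead analyze what tokens can learn from a cache that does not know the question.

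## 3 STIR: Our Setting and Hard Language

### 3.1 Transformers and block decoding

Throughout, $\|\cdot\|$ is the maximum norm and $n$ is sufficiently large. We assume that $B$ divides $n$ and $B\le n/8$.

An **$(L,d,G)$-transformer**, with $G\ge2$, reads a partially masked string $Z\in\{0,1,\mathsf M\}^n$. Its embedding $h_i^0\in[-1,1]^d$ is any function of $i$ and $Z_i$. For $\ell=1,\dots,L$ and $r=1,\dots,d$, it computes

$$
e_j^\ell=E(h_j^{\ell-1}),\qquad
o_{i,r}^\ell=\sum_j \operatorname{softmax}_j\!\big(\sigma_r(h_i^{\ell-1},e_j^\ell)\big)\,e_{j,r}^\ell,\qquad
h_i^\ell=F(h_i^{\ell-1},o_i^\ell).
$$

All these vectors lie in $[-1,1]^d$. The vector $e_j^\ell$ is the **KV entry**, which holds the keys and values of all heads. The model predicts that token $i$ equals 1 with probability $p_i=P(h_i^L)$.

The maps $E,\sigma_r,F,P$ are $G$-Lipschitz. They may depend arbitrarily on $n$, the layer, the positions involved and the index of the current block. Fixed attention masks are allowed. After rescaling, this covers pre-norm transformers with any positional encoding. There $G$ is polynomial in the depth, width, weight bound and inverse normalization constant. A family is **moderate** if $L$ is constant and $d,G\le\mathrm{polylog}\,n$.

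Blocks are decoded from left to right. Each step runs the model and reveals one or more tokens of the current block. An order is **oblivious** if it is fixed, or random and independent of the text.

A cache is **$\delta$-accurate** if, at every step, each stored KV entry is within $\delta$ of the entry of the uncached model. A **rewrite** replaces the entries of one position. We put no restriction on how rewrites are chosen.

### 3.2 KV reuse and output reuse

A model could also succeed with an inaccurate cache, so we treat stale caches separately.

- In **KV mode**, each $e_i^\ell$ is either refreshed or copied from the previous step.
- In **output mode**, the same holds for each $o_i^\ell$.

Everything else is recomputed at no charge. The first step refreshes everything.

A **local rule** is a $G$-Lipschitz score
$$\rho\big(h_i^{\ell-1}(t),\,h_i^{\ell-1}(t-1)\big),$$
which may depend on the step $t$, on $\ell$ and $i$, and on the oblivious order. With **tolerance** $\gamma$, the rule must refresh if $\rho>\gamma$ and must reuse if $\rho<-\gamma$. A **resolution** decides the remaining near-ties, using the inputs seen so far and private randomness.

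Fixed schedules have $\rho=\pm1$, so they have no near-ties. DARE-KV and DARE-O, with thresholds $\tau_\ell$ fixed in advance, take $\rho$ to be the cosine drift of a query head minus $\tau_\ell$. This score has a polylogarithmic Lipschitz constant in a moderate model whose query norms are at least $1/\mathrm{polylog}\,n$.

### 3.3 Shifted-Table Intersection Records

Let $\nu$ be the largest integer with $8\nu2^\nu\le n/4$, and put $N=2^\nu=\Theta(n/\log n)$. An *index* is a $\nu$-bit string. A *word* is a $2\nu$-bit string, so there are $N^2$ words.

A text of STIR begins with four tables $x=(A_1,A_2,A_3,A_4)$ of $N$ words each, padded to a block boundary. As many *records* as fit come next. Each record has $\lceil2\nu/B\rceil$ question blocks and then one answer block. The number of records is
$$R=\Theta\big(n/(B+\log n)\big).$$
All tokens outside answer blocks are independent fair bits.

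The first $2\nu$ bits of a record form its question $y=(u,v)$, a pair of indices. Define
$$
z_i=A_1[i]\oplus A_2[i\oplus u],\qquad z'_j=A_3[j]\oplus A_4[j\oplus v],\qquad X(x,y)=\#\{(i,j):z_i=z'_j\}.
$$
Every token of the answer block equals $\mathbf 1[X\ge1]$.

We evaluate a model on text drawn from STIR. Its **error**, $\mathrm{err}$, is the probability that it assigns to the wrong bit at the first step of an answer block. This is averaged over texts, records and positions in the block. Always guessing 1 has error $1/e+o(1)$.

## 4 Refresh Analysis of STIR

For $0<\varepsilon<1/2$ and a sufficiently large absolute constant $c$, put
$$\Gamma=\big(dG\log n/\varepsilon\big)^{cL^2}.$$

For a record, let $Z_-$ be the input at the start of its question and $Z_+$ the input at the start of its answer. Neither depends on the order inside blocks. Let $D_\delta$ be the expected number of positions whose KV entry, in some layer of the uncached model, moves by more than $\delta$ between $Z_-$ and $Z_+$, averaged over records.

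**Theorem 1 (No stable model).**

*(a) A five-layer softmax transformer with $d,G\le\mathrm{polylog}\,n$ generates STIR within total variation distance $1/n$, for every order inside blocks. It still does so in KV mode under a fixed schedule with $O(n^2/B)$ refreshes.*

*(b) Every $(L,d,G)$-transformer satisfies*
$$
\mathrm{err}\ \ge\ \frac1e-\varepsilon-\Gamma\,\frac{D_\delta+\sqrt n}{n},\qquad\text{where }\delta=\frac{\varepsilon}{(18G^3)^{L+1}}.
$$

**Theorem 2 (Stale caches).** *Run any $(L,d,G)$-transformer in KV mode or output mode, with an oblivious order and a local rule of tolerance $\varepsilon$. There is a resolution under which*
$$
\mathrm{err}\ \ge\ \frac1e-\varepsilon-\Gamma\,\frac{D+B+\sqrt n}{n},
$$
*where $D$ is the expected total number of refreshes divided by $R$.*

**Theorem 3 (Stability inside blocks).** *Fix any $(L,d,G)$-transformer and any text. Reveal each block one token at a time in uniformly random order. Then some $\varepsilon$-accurate cache makes at most $\Gamma n^2/B$ rewrites in expectation.*

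The proofs are in Appendix A. The lower bounds plant a collision by changing four words, any three of which look random. Low sensitivity then yields three facts:

- Refreshed entries are too few to notice any three of the changes.
- Each token notices at most one side of the collision.
- No stale entry notices both words of a side.

An exchange argument shows that the model cannot notice all four changes together.

## 5 Results for Reuse Methods

**Corollary 4 (The cost is $\widetilde\Theta(n^2/B)$).**

*(i) For every moderate transformer with error at most $1/3$ on STIR, there is $\delta\ge1/\mathrm{polylog}\,n$ such that every $\delta$-accurate cache makes $\widetilde\Omega(n^2/B)$ rewrites in expectation. This holds for every order inside blocks, including confidence-based orders. For random orders, $\widetilde O(n^2/B)$ rewrites suffice.*

*(ii) Suppose a moderate transformer, with an oblivious order and a local rule of tolerance at least $1/\mathrm{polylog}\,n$, has error at most $1/3$ under every resolution. Then under some resolution it makes $\widetilde\Omega(n^2/B)$ refreshes in expectation.*

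*Proof.* Take $\varepsilon=0.01$, or the tolerance if that is smaller. Then $\Gamma$ is polylogarithmic.

For (i), Theorem 1(b) gives $D_\delta=\Omega(n/\Gamma)$. A $(\delta/2)$-accurate cache must rewrite every position that moves by more than $\delta$. The records occupy disjoint time intervals, so it makes at least $RD_\delta$ rewrites. Theorem 3 gives the upper bound.

For (ii), if $B\le n/(100\Gamma)$, then Theorem 2 gives $D=\Omega(n/\Gamma)$. For larger $B$, the $n$ refreshes of the first step already meet the bound. ∎

**Periodic refresh.** On STIR, no local rule in either mode improves on one full refresh per block by more than a polylogarithmic factor. Adding layers or training for reuse does not change this. If $d,G=n^{o(1)}$, the same proof gives $n^{2-o(1)}/B$.

**Block-causal models.** Suppose tokens attend only to their own and earlier blocks, and finished blocks keep their entries. Future blocks are unread, so their entries can be set to zero. Then $D_\delta\le2B+2\nu$. For $B\le n^{1-\Omega(1)}$, every moderate model of this kind has error at least $1/e-o(1)$, at every constant depth.

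## 6 Analysis and Limitations

**Observed stability.** The lower bound is consistent with the measurements of Frumkin et al. Theorem 3 says that, on average, only an $\widetilde O(1/B)$ fraction of the cache needs rewriting at a step. Theorem 1 says that this fraction cannot be lowered in general. In the worst case, the available saving is set by the block size.

**Scope.** The results are asymptotic and concern a constructed language. The factor $\Gamma$ is too large to give numerical predictions for current models. We count cache writes and make no claim about running time. In particular, Theorem 3 does not charge for finding the entries to rewrite.

**Policies.** Theorem 2 does not cover confidence-based orders, or rules that read higher layers or compare with the last refreshed value. Such methods fall under Corollary 4(i) when they keep the cache accurate. We leave their inaccurate versions open, as well as models with unrestricted weights.

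## 7 Conclusion

Bidirectional attention lets a new question change how the whole context is represented. We showed that some languages require exactly this. For moderate transformers decoded in blocks of size $B$, the worst-case price is $\widetilde\Theta(n^2/B)$ cache rewrites, and retraining cannot remove it.

## A Theoretical Analysis of STIR

We may assume $d,L\le n$. Otherwise $\Gamma\ge n$, and Theorems 1(b), 2 and 3 are trivial.

### A.1 Notation and a sensitivity lemma

Circuits have unbounded fan-in AND and OR gates, with negations at the inputs. We use one external theorem.

**Fact (Linial, Mansour and Nisan, 1993).** *If $\Phi:\{0,1\}^k\to\{\pm1\}$ has a circuit of depth $\Delta$ and size $S$, then for every integer $a\ge1$,*
$$\sum_{|U|>a}\widehat\Phi(U)^2\le2S\cdot2^{-a^{1/\Delta}/20}.$$

Let $s(\omega)$ be the number of single-bit flips that change $\Phi(\omega)$. The function $s\Phi$ has Fourier coefficients $|U|\widehat\Phi(U)$. Hence, for uniform $\omega$,
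$$
\mathbb E\,s=\sum_U|U|\,\widehat\Phi(U)^2,\qquad \mathbb E\,s^2=\sum_U|U|^2\,\widehat\Phi(U)^2. \tag{1}
$$

**Lemma 5.** *Let $f(x)\in\{0,1\}$ have a circuit of depth $\Delta$ and size $S$. Fix $k$ disjoint sets of table locations. Let $x,\tilde x$ be independent and uniform, and let $x^{(i)}$ be $x$ with the $i$-th set taken from $\tilde x$. Put $s=\#\{i:f(x^{(i)})\ne f(x)\}$. For $0<\zeta<1$, there is $\lambda=O(\log(2Sk/\zeta))^\Delta$ with*
$$\mathbb E\,s\le\lambda\Pr[f=1]+\zeta,\qquad \mathbb E\,s^2\le\lambda^2 .$$

*Proof.* Draw independent uniform $x_0,x_1$ and $\omega\in\{0,1\}^k$. Form $x$ by taking the $i$-th set from $x_{\omega_i}$ and all other locations from $x_0$. Flipping $\omega_i$ produces $x^{(i)}$, with the required joint law.

Given $x_0,x_1$, the function $\Phi(\omega)=(-1)^{f(x)}$ has depth $\Delta$ and size at most $S$. By the Fact, its Fourier weight above some $a=O(\log(2Sk/\zeta))^\Delta$ is at most $\zeta/k^2$. Its weight on nonempty sets is at most $4\Pr_\omega[f=1]$. So (1) gives
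$$\mathbb E_\omega s\le4a\Pr_\omega[f=1]+\zeta,\qquad \mathbb E_\omega s^2\le a^2+\zeta.$$
Average over $x_0,x_1$ and take $\lambda=4a$. ∎

For a string of at most $w$ such bits, Minkowski's inequality gives $\mathbb E\,s^2\le w^2\lambda^2$. Now take $2N$ disjoint sets, split into two families of $N$, and choose one set independently and uniformly from each family. Then
$$
\Pr[\text{each of the two resamplings, done alone, changes the string}]\le w^2\lambda^2/N^2. \tag{2}
$$

### A.2 Lookup programs and the planted reference input

A **lookup program** has cells $C_1(x),\dots,C_n(x)$ that do not depend on $y$. It has $M$ processors, each with a private *view*, and a public *board*. Views and board start empty. In each round, each processor does two things.

1. It makes a predetermined number of lookups. A lookup chooses a total order on all pairs (cell index, possible cell content). The order is a function of $y$ and of the view and board at the start of the round. The largest of the $n$ pairs $(j,C_j(x))$ is appended to the view.
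2. It may post a message, tagged with the processor and the round. Whether and what it posts is a function of $y$, its new view, and the board at the start of the round.

The output $g\in[0,1]$ is a function of $y$ and the final board.

Let $w$ bound the number of rounds and the bit lengths of cells, final views and posts. An absent post is encoded by the zero string and a present one by a nonzero string. The program is **$(\Delta,S)$-shallow** if, for each $y$, every bit of every cell, final view and post has a circuit in $x$ of depth $\Delta$ and size $S$.

**Proposition 6.** *Suppose a $(\Delta,S)$-shallow lookup program makes $D$ posts in expectation on uniform $(x,y)$. Then, with $\lambda=O(\log(SMwn))^\Delta$,*
$$
\mathbb E\big|g-\mathbf 1[X\ge1]\big|\ \ge\ \frac1e-O\!\left(\frac{w\lambda(D+\sqrt n)}{N}+\frac{Mw^2\lambda^2}{N^2}\right).
$$

*Proof.* Draw independent uniform indices $I,J$ and consider the four locations
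$$A_1[I],\quad A_2[I\oplus u],\quad A_3[J],\quad A_4[J\oplus v].$$
Draw four new words uniformly, subject to their XOR being zero. For $U\subseteq\{1,2,3,4\}$, let $x^U$ be $x$ with the locations numbered in $U$ replaced by their new words. Write $x^*=x^{1234}$. All runs below use the same $y$.

Any three of the new words are independent and uniform. The tuple $(x^*,y,I,J)$ is uniform conditioned on $z_I=z'_J$, an event of probability $N^{-2}$. Consequently, for every function $\psi$,
$$
\mathbb E\,\psi(x^*,y)=\mathbb E\big[X(x,y)\,\psi(x,y)\big]. \tag{3}
$$

**Step 1: the board does not notice three changes.** Let $\mathcal E_1$ be the event that the final board is the same on $x,x^{123},x^{124},x^{134},x^{234}$.

These inputs are joined by six moves: from $x$ to $x^{12}$ and $x^{34}$, and from each of those to its two extensions. For fixed $y$, each move starts at a uniform input. It resamples one of $N$ disjoint sets, chosen uniformly and independently of that input.

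The board has at most $Mw^2$ bits, of which at most $wD$ are 1 in expectation. Apply Lemma 5 to each bit with $\zeta=1/(2Mw^2)$, sum over bits, and average over $y$. This gives
$$\Pr[\neg\mathcal E_1]\le6(w\lambda D+1)/N .$$

**Step 2: each processor notices at most one side.** Take nonempty $U\subseteq\{1,2\}$ and nonempty $U'\subseteq\{3,4\}$, not both of size two. There are eight choices. Each defines a square $x,x^U,x^{U'},x^{U\cup U'}$. Let $\mathcal E_2$ be the event that no processor's final view changes in both directions of any one square.

If a view changes in both directions, then some corner has both incident edges changing. At most three new words occur in the square, so for fixed $y$ all corners play the same role in distribution. By (2),
$$\Pr[\neg\mathcal E_2]\le32Mw^2\lambda^2/N^2 .$$

On $\mathcal E_2$, the final view $V$ of each processor satisfies
$$
V(x^{123})=V(x^{124})\quad\text{or}\quad V(x^{134})=V(x^{234}). \tag{4}
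$$
To see this, suppose the first equality fails. Then $V(x^{12b})\ne V(x^{12})$ for some $b\in\{3,4\}$. In the square $(\{1,2\},\{b\})$, the view therefore cannot change in direction $\{1,2\}$. It follows that $V(x^b)\ne V(x)$. If the second equality also fails, then likewise $V(x^a)\ne V(x)$ for some $a\in\{1,2\}$. The square $(\{a\},\{b\})$ now contradicts $\mathcal E_2$.

**Step 3: no cell notices both words of a side.** Let $\mathcal E_3$ be the event that, for every $j$,
$$
C_j(x^*)\in\{C_j(x^{123}),C_j(x^{124})\}\quad\text{and}\quad C_j(x^*)\in\{C_j(x^{134}),C_j(x^{234})\}. \tag{5}
$$

The first condition fails exactly when restoring the old word at location 3 changes $C_j(x^*)$ and restoring the old word at location 4 does too. Cells do not depend on $y$, so this is determined by
$$W=(x^*,\,J,\,J\oplus v,\,\text{the two old words}).$$
If $W$ were uniform, (2) would bound the probability of failure for some $j$ by $nw^2\lambda^2/N^2$.

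We compare the true law of $W$ with the uniform law. The indices $I,I\oplus u,J,J\oplus v$ are independent and uniform, because $y$ is uniform. The old words are uniform and independent of these indices and of $x^*$. Summing out $I$ and $I\oplus u$ shows that $W$ has density
$$Y=\#\{(i,i'):A_1^*[i]\oplus A_2^*[i']=A_3^*[J]\oplus A_4^*[J\oplus v]\}$$
with respect to the uniform law. Under that law, $Y$ is a sum of $N^2$ pairwise independent indicators of mean $N^{-2}$. Hence $\mathbb E\,Y^2\le2$. Cauchy–Schwarz, together with the symmetric argument for the second condition, gives
$$\Pr[\neg\mathcal E_3]\le2\sqrt{2n}\;w\lambda/N .$$

**Step 4: exchange.** Assume $\mathcal E_1,\mathcal E_2,\mathcal E_3$. For each processor, choose a pair of inputs on which its final views agree, as in (4). Call them its *reference inputs*. We prove by induction on rounds that

- the board on $x^*$ equals the board on $x$, and
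- each view on $x^*$ equals that processor's view on its reference inputs.

Consider a lookup. By induction and $\mathcal E_1$, it uses the same order on $x^*$ and on both reference inputs. On the reference inputs it returns the same pair $(j_0,\kappa)$. By (5), $C_{j_0}(x^*)=\kappa$. Also by (5), every other pair $(j,C_j(x^*))$ occurs on one of the reference inputs, where it loses to $(j_0,\kappa)$. So the lookup returns $(j_0,\kappa)$ on $x^*$ too.

The processor therefore posts on $x^*$ what it posts on its reference inputs. By $\mathcal E_1$, this is what it posts on $x$. This completes the induction and shows that $g(x^*,y)=g(x,y)$.

**Step 5: from planting to error.** Planting changes only $z_I$ and $z'_J$, and sets both to one fresh uniform word. Thus $X(x^*,y)=X(x,y)+1$, unless one of the two old values was in a collision or the new value creates a further one. These exceptions have total probability at most $4/N$. Put
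$$\xi=4/N+\Pr[\neg\mathcal E_1]+\Pr[\neg\mathcal E_2]+\Pr[\neg\mathcal E_3].$$

We use the Stein equation of the Poisson law (Chen, 1975). Let
$$\varphi(0)=0,\qquad \varphi(k+1)=e^{-1}k!\sum_{i>k}1/i!\,.$$
Then $0\le\varphi\le1$ and $\varphi(k+1)-k\varphi(k)=\mathbf 1[k=0]-1/e$. Taking $\psi=g\,\varphi(X)$ in (3) gives
$$
\Big|\mathbb E\big[g\,(\mathbf 1[X=0]-1/e)\big]\Big|
=\Big|\mathbb E\big[g(x,y)\,\varphi(X(x,y)+1)-g(x^*,y)\,\varphi(X(x^*,y))\big]\Big|\le\xi .
$$
The same bound holds for $1-g$. Therefore
$$
\mathbb E\big[g\mathbf 1[X=0]+(1-g)\mathbf 1[X\ge1]\big]\ \ge\ \tfrac1e\,\mathbb E g+\big(1-\tfrac1e\big)\mathbb E(1-g)-2\xi\ \ge\ \tfrac1e-2\xi .\qquad∎
$$

For $g\equiv1$, the last step also shows that $|\Pr[X=0]-1/e|\le4/N$.

### A.3 From softmax attention to lookups

Consider a transformer with a local rule of tolerance $\gamma<1/2$, run on inputs $Z^1,\dots,Z^T$ with $T\le n$. In this subsection all maps may depend on the step.

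#### A.3.1 The sampled run

Let $1/\eta=\lceil G(9G^3)^L/\gamma\rceil$ and $m=\lceil16\eta^{-2}\ln n\rceil$. The **sampled run** differs from the exact run in three ways.

1. Every vector $h,e,o$ is rounded to the grid of mesh $\eta$.
2. Each attention coordinate is the average of $m$ sampled values. A sample takes the position that maximizes the score plus an independent standard Gumbel variable, with ties broken by index. That position has exactly the softmax law.
3. A vector is refreshed exactly when the rule's score, computed from the sampled hidden states, is positive.

**Lemma 7.** *Fix the inputs. With probability at least $1-n^{-3}$, the sampled run and the exact run with the same refresh decisions differ by at most $\epsilon_\ell=(9G^3)^\ell\eta$ in all vectors of layer $\ell$, for every $\ell$ and every step.*

*Proof.* The Gumbel variables of a layer are independent of that layer's scores and values. By Hoeffding's inequality, each average is within $\eta$ of its conditional mean, except with probability $2n^{-8}$. There are at most $n^4$ averages, so we may assume all are accurate.

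Embeddings differ by at most $\eta$. Suppose the hidden states of layer $\ell-1$ differ by at most $\epsilon\ge\eta$ at all steps. Then KV entries differ by at most $2G\epsilon$, and scores by at most $2G^2\epsilon$. We have
$$\|\operatorname{softmax}(a)-\operatorname{softmax}(a')\|_1\le2\|a-a'\|,$$
so attention outputs differ by at most $4G^2\epsilon+2G\epsilon+2\eta\le8G^2\epsilon$. A reused vector obeys the same bound as a fresh one, since both runs copy it from the same earlier step. Hidden states then differ by at most $8G^3\epsilon+\eta\le9G^3\epsilon$. ∎

The **sampled resolution** decides each near-tie as the sampled run does. On the event of Lemma 7, the rule's scores differ by at most $G\epsilon_L\le\gamma$. Every sampled decision is then permitted in the exact run. On that event, the two runs make the same refreshes and their predictions differ by at most $\gamma$.

#### A.3.2 One question as a lookup program

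**Proposition 8.** *Let $(x,y)$ be uniform and $1\le t_0<T$. Assume that*

- *the tokens of $Z^1,\dots,Z^{t_0}$ are computed from $x$ alone by circuits of constant depth and polynomial size;*
- *for $t>t_0$, each $Z_i^t$ is a function of $y$ and $Z_i^{t_0}$.*

*Let $D$ be the expected number of refreshes in steps $t_0+1,\dots,T$ under the sampled resolution. In either mode, every position $i_0$ satisfies*
$$
\mathbb E\big|p_{i_0}(T)-\mathbf 1[X\ge1]\big|\ \ge\ \frac1e-\gamma-\Big(\frac{dG^L\log n}{\gamma}\Big)^{O(L)}\,\frac{D+T-t_0+\sqrt n}{n}.
$$

*Proof.* Fix the Gumbel variables. We write the sampled run as a lookup program.

Cell $C_j$ holds $Z_j^{t_0}$ and all vectors of position $j$ at step $t_0$. There is one processor $(t,i)$ for each $t_0<t\le T$ and each position $i$, so $M=n(T-t_0)$. Each processor first reads $C_i$, using an order that ranks index $i$ highest. It then tracks the hidden states of position $i$ at steps $t$ and $t-1$, using two rounds per layer. Hidden states at step $t_0$ are read from the cell.

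*KV mode.* In layer $\ell$, processor $(t,i)$ evaluates the rule and posts $e_i^\ell(t)$ if it is refreshed. After this round, each $e_j^\ell(t')$ is determined by $C_j$ and the board. It is the latest post for position $j$ and layer $\ell$ up to step $t'$, or the vector in $C_j$ if there is none.

Each attention sample is now a lookup. Order the pairs $(j,\kappa)$ by the perturbed score that position $j$ would have if $C_j=\kappa$. Break ties by $j$ and then by $\kappa$. The returned pair and the board determine the sampled value. The processor thus obtains both of its hidden states in layer $\ell$.

*Output mode.* Processor $(t,i)$ posts $o_i^\ell(t)$ if it is refreshed. The embedding and all lower-layer outputs of position $j$ are determined by $y$, $C_j$ and the board. Hence so is $e_j^\ell(t')$, and attention samples are again lookups. The processor makes them whether or not it refreshes.

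In both modes, processor $(T,i_0)$ finally posts its last hidden state, which determines the output.

All strings have at most $w=(dG^L\log n/\gamma)^{O(1)}$ bits, and we take $w\ge\log n$. To check shallowness, fix $y$. Layer $\ell$ at *all* steps $1,\dots,T$ is obtained from layer $\ell-1$ at all steps by a constant number of stages of three kinds:

- functions of $O(w)$ bits, each of which has a DNF of size $2^{O(w)}$;
- selecting the latest refresh, which is an OR of ANDs of refresh bits;
- selecting a maximizer and copying its data, which is an OR of ANDs of pairwise comparisons, each a function of $O(w)$ bits.

Here we use that a refresh bit in layer $\ell$ depends only on layer $\ell-1$. Views and posts consist of copies of these data. The program is therefore $(O(L),2^{O(w)})$-shallow, and $\lambda=w^{O(L)}$.

Apply Proposition 6 with $N=\Theta(n/\log n)$, and average over the Gumbel variables. Passing to the exact run changes the error by at most $\gamma+n^{-3}$. It changes the expected number of refreshes by at most $n^2L\cdot n^{-3}\le1$. ∎

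### A.4 Proof of Theorem 2

Use the sampled resolution with $\gamma=\varepsilon$ for the whole text. Fix a record. Condition on the order and on all fair bits except the tables $x$ and this record's question $y$. Let $t_0$ and $T$ be the steps whose inputs are $Z_-$ and $Z_+$.

Each earlier answer is an OR over $(i,j)$ of an AND of four-bit parity tests. It thus has a circuit in $x$ of constant depth and polynomial size. Every token revealed between $t_0$ and $T$ is either fixed or a bit of $y$. Proposition 8 applies with $T-t_0\le B+2\nu$.

Average over the conditioning, the answer position and the record. The intervals $(t_0,T]$ are disjoint, so they contain at most $D$ refreshes on average. ∎

### A.5 Proof of Theorem 1

#### A.5.1 The lower bound

Fix a record, and condition on all fair bits except $x$ and $y$. Run the transformer in KV mode on just two inputs, $Z^1=Z_-$ and $Z^2=Z_+$. Let $E_-$ and $E_+$ be its KV maps at these two steps. Define
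$$
\theta_\ell=(18G^3)^\ell\delta,\qquad \tau_\ell=G\theta_{\ell-1}+3\delta,\qquad
\rho(h,h')=\tfrac12\big(\|E_+(h)-E_-(h')\|-\tau_\ell\big).
$$
This is a local rule, and we give it tolerance $\gamma=\delta/2$.

We claim that, under every resolution, the layer-$\ell$ hidden states at step 2 are within $\theta_\ell$ of those of the uncached model on $Z_+$. This is clear for $\ell=0$. Assume it for $\ell-1$, and write $\theta=\theta_{\ell-1}\ge\delta$.

A freshly computed entry is within $G\theta$ of the true one. A reused entry is within $\tau_\ell+\delta+G\theta\le6G\theta$ of the true one. Scores thus differ by at most $6G^2\theta$, and attention outputs by at most $12G^2\theta+6G\theta\le18G^2\theta$. Hidden states differ by at most $18G^3\theta=\theta_\ell$, which proves the claim. In particular, predictions differ by at most $G\theta_L\le\varepsilon/2$.

If an entry is refreshed, its true value has moved by at least $\tau_\ell-\delta-G\theta_{\ell-1}=2\delta$. So step 2 makes at most $LD_\delta$ refreshes on average.

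Apply Proposition 8 with $t_0=1$ and $T=2$, and average as in A.4. Since $\gamma\le\varepsilon/2$ and $1/\gamma=G^{O(L)}/\varepsilon$, part (b) follows. ∎

#### A.5.2 The five-layer model

We use dot-product softmax attention, a residual stream, and ReLU networks with two hidden layers. Bits are encoded as $\pm1$, the mask as $0$, and flags as $0$ or $1$.

Suppose a head has integer scores, and all its maximizers carry the same value vector with entries in $\{-1,0,1\}$. Multiplying the scores by a suitable $O(\log n)$ makes the output lie within $1/4$ of that vector. One ReLU layer recovers the vector exactly, and keeps its result in $[-1,1]$ on all other inputs. A second ReLU layer computes any function of constantly many such coordinates. In particular, a head can copy from a position with a given $\pm1$ label by using that label as its query.

Designate $N$ positions as *workers*, one per index. The positional embedding holds

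- the position's address and the addresses it copies from in layer 1;
- flags for its roles, and its worker index (zero for non-workers);
- at the start of a table word, the label (table number, index), and a zero label elsewhere.

Width $O(\log^2n)$ suffices. While an answer block is being decoded, the layers act as follows.

1. Each word start and each record start copies the $2\nu$ tokens that begin there. A record start also reads the first token of the next record. It flags itself if its own token is revealed and the next record is masked or absent. Exactly the current record is flagged.
2. Every position copies $(u,v)$ from the flagged position. Worker $i$ computes $i\oplus u$ and $i\oplus v$.
3. Worker $i$ copies its four words by label, and computes $z_i$ and $z'_i$.
4. Worker $i$ uses the query $(z_i,1)$. Worker $j$ has key $(z'_j,0)$ and value 1. All other positions have key $(0,2\nu-1)$ and value 0. A match scores $2\nu$ and a mismatch at most $2\nu-2$. Worker $i$ therefore obtains $f_i=\mathbf 1[\exists j:z_i=z'_j]$. Non-workers set $f_i=0$. This is pair matching in the manner of Sanford et al. (2023).
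5. With a constant query, and with key and value $f_j$, every position obtains $f=\max_jf_j=\mathbf 1[X\ge1]$.

Let $\alpha$ be the flag for answer positions. The output logit is
$$2\ln n\cdot\big(2\,\mathrm{ReLU}(f+\alpha-1)-\alpha\big).$$
At other positions it is exactly zero on every input, so those tokens are fair bits. Each answer token is wrong with probability at most $n^{-2}$. The total variation error is thus at most $1/n$. All weights and activations are polylogarithmically bounded, so rescaling and clipping give a moderate transformer.

Finally, refresh everything at the first step and at the start of each answer block, and nothing otherwise. Within an answer block, the constant query of layer 5 keeps reading the same correct entries. The predictions used for decoding are unchanged, and there are $5n(R+1)=O(n^2/B)$ refreshes. ∎

### A.6 Proof of Theorem 3

Fix a block, and let $U$ be its set of revealed positions. For each $U$, consider the one-step sampled run with $\gamma=\varepsilon/2$. Use the same Gumbel variables for all $U$, independent of the order. By Lemma 7, with probability at least $1-n^{-2}$, the sampled KV entries are within $\varepsilon/2$ of the true ones at all $B$ visited inputs.

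Write the true entries of all positions at the start of the block. Afterwards, rewrite a position whenever one of its sampled entries changes. On the event above, this cache is $\varepsilon$-accurate. Outside that event, rewrite everything at every step, which adds at most one rewrite in expectation.

As in Proposition 8, each position has at most $w$ sampled bits. Each is a function $f(U)$ with a circuit of depth $O(L)$ and size $2^{O(w)}$. By the Fact and (1), every restriction of $f$ has average sensitivity at most $\lambda=w^{O(L)}$.

Generate the order by independent uniform reveal times in $[0,1]$. The expected number of changes of $f$ is at most $\int_0^1\mathcal I(p)\,dp$, where
$$\mathcal I(p)=\sum_i\Pr\big[f(U\cup\{i\})\ne f(U\setminus\{i\})\big]$$
and $U$ contains each position independently with probability $p$.

For $p\le1/2$, draw a set $U_0$ at rate $2p$, and let $U$ be a uniform subset of $U_0$. The expected average sensitivity of $f$ restricted to subsets of $U_0$ is $2p\,\mathcal I(p)$. Hence $\mathcal I(p)\le\lambda/(2p)$. The case $p\ge1/2$ is symmetric, and $\mathcal I(p)\le B$ always. Therefore
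$$\int_0^1\mathcal I(p)\,dp\le2+\lambda\ln B .$$

A block needs at most $n+1+nw(2+\lambda\ln B)\le\Gamma n$ rewrites in expectation. Summing over the $n/B$ blocks proves the theorem. ∎
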